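\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\Upd}{\mathfrak{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Pausing in Non-stationary Reinforcement Learning\\ with an Unknown Variation Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent in a drifting environment must decide how long to hold its policy between updates. Lee et al.\ (2024) choose this duration by minimizing a regret bound that is linear in the number of episodes $T$. We determine the optimal order of the update-to-hold ratio and attain it without knowing the variation budget $\Delta$. With $S$ states, $A$ actions and returns in $[0,1]$, our algorithm has dynamic regret $\widetilde O(\sqrt{SAT}+(SA\Delta)^{1/3}T^{2/3})$ plus a lower-order term. Up to factors polynomial in the size of the MDP, it changes its policy $\widetilde O(1+\Delta^{2/3}T^{1/3})$ times. Lower bounds show that the leading regret terms are minimax optimal in all parameters, and that the number of updates is optimal in $\Delta$ and $T$. Earlier algorithms for unknown $\Delta$ lose a power of $S$ or of the horizon in the leading term, and launch about $\sqrt T$ fresh learners even if nothing changes. Our main tool is a quadratic test that detects brief changes while the policy is held fixed.
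\end{abstract}

\section{Introduction}
Deploying a new policy takes computation and time, and the environment keeps moving meanwhile. Lee, Jin, Lavaei and Sojoudi \cite{lee} therefore let an agent alternate between updating its policy and holding it. Their Theorem 5.3 bounds the dynamic regret of such a schedule, and their Theorem 5.8 gives a first-order condition for the hold duration that minimizes a surrogate of the bound. The bound charges a forecasting error in every episode, and their estimate of that error is at least a positive constant for every integer reference length. It thus gives no sublinear rate. Nor is there a lower bound against which to judge the resulting schedule.

In this paper we ask how much an agent can pause while keeping the best possible regret. If the variation budget $\Delta$ is known, one can periodically restart a learner that rarely switches. The difficult case is unknown $\Delta$. The agent should then almost never update in a stationary environment, yet it must notice if a neglected action becomes good during many short periods. The known rate-optimal methods \cite{auer,chen19,wei,chenluo} notice this by interrupting the current policy with many short exploration periods.

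A heuristic calculation shows why these interruptions can be avoided. Consider a two-armed bandit over $n$ rounds, and hold the policy that pulls the apparently bad arm with probability $p=n^{-1/2}$. Suppose that this arm becomes good during $k$ bursts of length $\ell$, so that $\Delta\approx k$ and the regret is about $k\ell$. A single burst may go unobserved. However, consider the sum of products of centered observations that fall in a common window of length $\ell$. The bursts shift its mean by about $k(p\ell)^2$, and its standard deviation is about $p\ell\sqrt{n/\ell}$. The shift becomes visible when $k\ell\gtrsim\Delta^{1/3}n^{2/3}$, which is precisely the minimax regret.

Our main result, Theorem~\ref{thm:main}, makes this rigorous for MDPs whose rewards and transitions are both unknown and drifting. Without knowing $\Delta$, the algorithm achieves
\[
\text{regret}=\widetilde O\big(\sqrt{SAT}+(SA\Delta)^{1/3}T^{2/3}\big)+O(\Xi),\qquad \text{number of updates}=O(\Xi),
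\]
where $\Xi=\mathrm{poly}(S,A,H,\log T)\,(1+\Delta^{2/3}T^{1/3})$ and $H$ is the horizon. To our knowledge, obtaining the optimal orders of regret and of updates together is new for unknown $\Delta$, even with two arms. The leading regret term also appears to be new for unknown $\Delta$ when updates are unlimited. The polynomial has a large degree. A second tuning makes only $\widetilde O(SA+(SA\Delta)^{2/3}T^{1/3})$ updates and keeps the regret optimal in $\Delta$ and $T$.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:method} presents three components (Propositions~\ref{prop:base}--\ref{prop:quad}) and the algorithm. Subsection~\ref{sec:regret} bounds the regret and the number of updates, and Subsection~\ref{sec:insight} gives the lower bounds and the optimal ratio (Theorem~\ref{thm:ratio}). All proofs are in the appendices.

\subsection*{Notations}
We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, which may change between lines. For a distribution $P$ and a function $f$, $Pf$ is the mean and $\sigma_P(f)$ the standard deviation. Given a failure probability $\delta\in(0,1)$, let $\iota=\lceil c_0\ln(2SAHT/\delta)\rceil$ for a large absolute constant $c_0$. \emph{With high probability} (w.h.p.) means with failure probability at most $(2SAHT)^{O(1)}e^{-\iota}$. We put $\rho_\ell=\sqrt{SA/\ell}$.

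\section{Related works}
\subsection*{RL with few policy updates}
In stationary MDPs, logarithmically many updates suffice \cite{jaksch,bai}, and even doubly logarithmically many \cite{qiao}. In the non-stationary case, Musavi et al.\ \cite{musavi} continue the line of \cite{lee}. They assume known drift bounds, bound the regret of skipped updates in terms of model mismatches, and derive a scheduling rule from that bound.

\subsection*{Non-stationary RL}
For known budgets, the rate $\Delta^{1/3}T^{2/3}$ is due to \cite{besbes} for bandits and \cite{mao} for episodic MDPs. Chen and Luo \cite{chenluo} obtain minimax bounds for stochastic shortest paths when the reward and transition budgets are known separately. These are finer than a bound in one combined budget.

For unknown budgets, the closest work is MASTER \cite{wei}, which builds on \cite{auer,chen19}. Its tabular bound allows step-dependent kernels. In our undiscounted setting it reads $\widetilde O(\sqrt{H^3SAT}+(H^4SA\Delta)^{1/3}T^{2/3})$. The variant in \cite{chenluo} has drift term $(S^2A\Delta)^{1/3}T^{2/3}$ in our normalization, when costs and hitting times are of order $H$. Both schedules launch on the order of $\sqrt T$ learners in a stationary environment. The recent detection method of \cite{darling} is analyzed for piecewise-stationary MDPs.

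Several of our ingredients are borrowed. The probes and restarts follow \cite{wei}; see also \cite{wang} for base learners that are not optimistic. The base learner and its analysis adapt \cite{azar,mvp,chenluo}. Karnin and Anava \cite{karnin} already used a statistical test of non-stationarity, with regret $\widetilde O(\Delta^{0.18}T^{0.82}+T^{0.77})$ for two arms. Quadratic tests are classical in signal detection \cite{ingster}, sampling inversely to a gap goes back to \cite{abe}, and our survey uses statistical queries \cite{kearns}. Our contribution is to show that quadratic tests on a held mixture of old queries control dynamic regret at the optimal rate, so that only a few long probes are needed.

\section{Problem Statement}\label{sec:problem}
\textbf{Time-elapsing MDP.} As in \cite{lee}, episode $t=1,\dots,T$ takes place in $\cM_t=\langle\mathcal S,\mathcal A,P_t,R_t,\gamma,H\rangle$, with $\gamma\in(0,1]$. The sequence is fixed in advance and unknown. The state $s_0$ is drawn from a known distribution $\mu$. At step $h=0,\dots,H-1$, the pair $x_h=(s_h,a_h)$ yields a reward $r_h\in[0,1]$ with mean $R_t(x_h)$ and a state $s_{h+1}\sim P_t(\cdot|x_h)$. Their law given the past depends only on $t$ and $x_h$.

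\medskip\noindent\textbf{Value functions.} Let $H_\gamma=\sum_{h<H}\gamma^h$, $w_h=\gamma^h/H_\gamma$ and $W_h=\sum_{i=h}^{H-1}w_i$. Note that $W_{h+1}\le\gamma^h=H_\gamma w_h$. The return of episode $t$ is $X_t=\sum_hw_hr_h\in[0,1]$. A \emph{policy} is a distribution over deterministic step-dependent Markov policies, one of which is drawn afresh in each episode. Its expected return in $\cM_t$ is $V_t^\pi$, and $V_t^*=\max_\pi V_t^\pi$. Values in the units of \cite{lee} are obtained by an affine rescaling.

\medskip\noindent\textbf{Variation budget.} For an interval $I$, define
\[
\Delta(I)=\sum_{t:\ t,t+1\in I}\Big(\|R_{t+1}-R_t\|_\infty+H_\gamma\max_x\|P_{t+1}(\cdot|x)-P_t(\cdot|x)\|_1\Big).
\]
In the notation of \cite{lee}, $\Delta:=\Delta([1,T])=B_r(1,T)+H_\gamma B_p(1,T)$. We make no assumption on how the variation is spread over time.

\medskip\noindent\textbf{Dynamic regret and policy updates.} The agent knows $S,A,H,\gamma,T$. It chooses $\pi_t$ from past data and internal randomness. We measure
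\[
\Reg(T)=\sum_{t=1}^T(V_t^*-V_t^{\pi_t}),\qquad \Upd(T)=\#\{t<T:\pi_{t+1}\ne\pi_t\}.
\]
The second quantity corresponds to the total update duration $\sum_mG_m$ of \cite{lee}. All other time is hold time, during which data are still collected. Our protocol differs from theirs in three ways: hold durations are chosen online, a held policy may be a mixture, and an update need not be a single gradient step. Our lower bounds allow the same freedoms.

\section{Method}\label{sec:method}
The algorithm combines a learner that earns reward, a survey that certifies upper bounds on the optimal value, and a test of whether the certificates are still valid.

\medskip\noindent\textbf{Lazy learner.} Let $N(x)$, $\widehat R$ and $\widehat P$ be the learner's own visit counts and empirical model at its last planning step. It plans at the start, and after each episode in which the count of some $x$ reaches $\max\{1,2N(x)\}$. Between these times it plays the greedy policy of
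\begin{align*}
\bar Q_h(x)&=\min\{W_h,\ w_h\widehat R(x)+\widehat P_x\bar V_{h+1}+b_h(x)\},\\
b_h(x)&=c_b\Big[\big(\sigma_{\widehat P_x}(\bar V_{h+1})+w_h\big)\sqrt{\iota/N(x)}+HS\iota/N(x)\Big].
\end{align*}
Here $\bar V_H=0$, $\bar V_h(s)=\max_a\bar Q_h(s,a)$, $c_b$ is a large absolute constant, and $\bar Q_h(x)=W_h$ if $N(x)=0$.

\begin{proposition}[Lazy learner under drift]\label{prop:base}
Start the learner at time $t_0$ and run it on a set $J\subseteq[t_0,3T]$, where $\cM_t:=\cM_T$ for $t>T$. Suppose that membership of each episode in $J$ is decided before its trajectory is generated. The learner plans at most $SA\iota$ times. W.h.p., for all $t$, its regret on the $k$ episodes of $J\cap[t_0,t]$ is
\[
\lesssim\iota^2\big(\sqrt{SAk}+H^2S^2A\big)+k\,\Delta([t_0,t]).
\]
\end{proposition}

\noindent\textbf{Survey.} Map a trajectory to the vector $\phi\in[0,1]^D$, $D=SA(S+2)$, with coordinates
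\[
\phi_x=\frac1H\sum_h\mathbf 1\{x_h=x\},\quad
\phi_{x,r}=\frac1H\sum_h\mathbf 1\{x_h=x\}r_h,\quad
\phi_{x,s'}=\frac1H\sum_h\mathbf 1\{x_h=x,s_{h+1}=s'\}.
\]
A survey with precision $\eps\in[2^{1-\iota},1]$ keeps a model $(\widehat R,\widehat P)$, initially arbitrary, radii $c(x)$, initially $3$, and a tolerance $\tau$, initially $1$. For $q=1,2,\dots$ it does the following.
\begin{enumerate}
\item Run value iteration with $\bar Q_h(x)=\min\{1,w_h\widehat R(x)+\widehat P_x\bar V_{h+1}+c(x)\}$. Record the greedy policy $\pi^q$, the \emph{certificate} $U_q=\mu\bar V_0$, and $\tau_q=\tau$. If $\tau<\eps$, stop and call the index $q$ \emph{terminal}.
\item \emph{Query} $\pi^q$: play it for $\lceil2\iota/(\eps\tau)\rceil$ episodes and record the average $z^q$ of $\phi$.
\item For each $x$ with $z^q_xc(x)\ge8S\tau$, set
$\widehat R(x)=z^q_{x,r}/z^q_x$, $\widehat P_x(s')=z^q_{x,s'}/z^q_x$ and $c(x)=4S\tau/z^q_x$. If there was such an $x$, reset $\tau$ to $1$. Otherwise halve $\tau$.
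\end{enumerate}
The answer $z^q$ is \emph{valid} for an MDP $\cM$ if $\|z^q-\E_{\cM,\pi^q}\phi\|_\infty\le\tau_q$. Put $\Gamma=44HS^2A$ and $\bar q=SA\iota^2$.

\begin{proposition}[Certificates]\label{prop:survey}
A survey makes at most $\bar q$ queries. Let $q$ be any index, possibly terminal, and let $\cM$ be any MDP for which $z^1,\dots,z^{q-1}$ are valid. Then
$V^*_{\cM}\le U_q\le V^{\pi^q}_{\cM}+\Gamma\tau_q$.
\end{proposition}

This statement is deterministic, and $\cM$ need not have generated the data. We will apply it to future MDPs. Controlling the optimal value then reduces to counting the episodes in which an old answer is invalid.

\medskip\noindent\textbf{Quadratic test.} Fix $p,\tau,\eps\in(0,1]$ and $z\in[0,1]$. Let $(\xi_t,\varphi_t)$, $1\le t\le b\le 2T$, be independent pairs with $\xi_t\sim\mathrm{Bernoulli}(p)$ and $\varphi_t\in[0,1]$. The test observes $Y_t=\xi_t(\varphi_t-z)$. Write $\E Y_t=pg_t$. For each integer $\ell\ge1$, cut time into windows of length $2\ell$. Let $Y_i^{\rm o}$ and $Y_i^{\rm e}$ be the sums of $Y_t$ over the odd and the even times of window $i$. For integers $k,\ell\ge1$, the test sounds an alarm at time $2k\ell$ if
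\begin{equation}\label{eq:test}
\sum_{i=1}^kY_i^{\rm o}Y_i^{\rm e}>2k(p\ell)^2\eps\tau+c_2\iota^2\big(p\ell\sqrt k+1\big),
\end{equation}
where $c_2$ is a large absolute constant.

\begin{proposition}[Detection at a constant sampling rate]\label{prop:quad}
W.h.p.\ the following hold for all $m\le b$.
\begin{enumerate}
\item[(i)] If $g_t^2\le\eps\tau$ for all $t\le m$, no alarm sounds up to time $m$.
\item[(ii)] If no alarm sounds up to time $m$, then, with $y=1/(p\tau)$ and $B=\sum_{t<m}|g_{t+1}-g_t|$,
\[
\tau\cdot\#\{t\le m:|g_t|>\tau\}\lesssim\iota^2\big(y+(By^2m)^{1/3}+m\eps+\sqrt{Bm}\big).
\]
\end{enumerate}
\end{proposition}

\noindent\textbf{Parameters.} Let $Z$ be the least power of two with $Z\ge H\Gamma\bar qD$. Thus $Z=\Theta(H^2S^5A^3\iota^2)$ and $Z\ge132H^2S^4A^3\iota^2$. We use two tunings:
\[
\text{\emph{sharp}: }(K,L,n_0)=(Z^5,Z^5,Z^{40}),\qquad
\text{\emph{lean}: }(K,L,n_0)=(1,Z,Z^2).
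\]
Set $\eps_n=L/\sqrt n$ and $\Lambda=c_1\iota^4$, where $c_1$ is a large absolute constant.

\medskip\noindent\textbf{Algorithm 1 (Hold and Test).} Time is divided into \emph{epochs}. An epoch consists of \emph{phases} of lengths $n=n_0,2n_0,4n_0,\dots$ and ends at the first alarm. A phase of length $n$ proceeds as follows. The initial phase of an epoch omits steps 2 and 3 and tests (T1)--(T4).
\begin{enumerate}
\item Start a fresh lazy learner, called the \emph{main} learner, and a fresh survey with precision $\eps_{2n}$.
\item Let $v$ be the average return of the previous phase, and let $(\pi^q,U_q,\tau_q,z^q)$ be the record of its survey, which had precision $\eps_n$. Cut the phase into $K$ equal \emph{blocks}. For each block $i$, independently draw $\omega_i=\max\{1/K,\mathrm{Uniform}[0,1]\}$.
\item (Sharp tuning only.) For each power of two $\ell\in[n/Z^{38},n]$, cut the phase into \emph{slots} of length $\ell$. Independently with probability $\sqrt{\ell/n}$, give each slot a fresh lazy learner, called its \emph{probe}.
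\item In each episode, independently draw one label:
\begin{itemize}
\item ``survey'', with probability $1/4$;
\item ``replay $q$'', for each query $q$ of the previous survey, with probability $p_{q,i}=1/(\omega_iZ\sqrt n\,\tau_q)$ in block $i$;
\item ``probe $\ell$'', for each slot length $\ell$, with probability $1/(4\iota)$;
\item ``main'', with the remaining probability.
\end{itemize}
The named component plays the episode and receives its data. Replay $q$ plays $\pi^q$. If the survey has stopped, or the current slot has no probe, the main learner takes its place.
\item After each episode, sound an alarm if one of the following holds.
\begin{itemize}
\item[(T1)] The sum of $v-X_t$ over the phase so far exceeds $\Lambda n\rho_n$.
\item[(T2)] A slot of length $\ell$ has just ended, and the sum of $X_t-v$ over the episodes of its probe exceeds $\Lambda\ell\rho_\ell$.
\item[(T3)] Some index $q$ of the previous survey, possibly terminal, has $U_q>v+\Gamma\tau_q+\Lambda\rho_n$.
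\item[(T4)] Test \eqref{eq:test} fires for some query $q$ and coordinate $j$. It is restarted in each block $i$, with $\xi_t$ the indicator of ``replay $q$'', $\varphi_t=\phi_j$, and $(p,\tau,\eps,z)=(p_{q,i},\tau_q,\eps_n,z^q_j)$.
\end{itemize}
An alarm also sounds if the phase ends before its survey has stopped.
\end{enumerate}

The label probabilities are feasible. Indeed, $p_{q,i}\le K/(ZL)\le1/(4\bar q)$, and a non-initial phase has $n\le2T$ and hence at most $\iota$ slot lengths. The policy $\pi_t$ is the mixture in step 4. Running the tests does not change it unless an alarm sounds.

\section{Theoretical Analysis}
We first bound the regret and the number of updates of Algorithm 1. We then show that neither order can be improved.

\subsection{Regret analysis}\label{sec:regret}
The first lemma limits the number of epochs.

\begin{lemma}[No false alarms]\label{lem:null}
W.h.p., every alarm occurs in a non-initial phase. Moreover, an alarm at time $t$ in a phase of length $n$ implies $\Delta([t_0,t])>\rho_n$, where $t_0$ is the start of the epoch.
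\end{lemma}

Now fix a non-initial phase of nominal length $n$. Let $I$ be the set of its executed episodes, excluding an episode that triggers an alarm. Let $\Delta_e$ be the variation over the whole epoch. We decompose
\[
\sum_{t\in I}(V_t^*-X_t)=\underbrace{\sum_{t\in I}(v-X_t)}_{\text{visible regret}}+\underbrace{\sum_{t\in I}(V_t^*-v)}_{\text{hidden regret}}.
\]
Test (T1) bounds the visible regret by $\Lambda\sqrt{SAn}$. The next two lemmas bound the hidden regret.

\begin{lemma}[Hidden regret from replays]\label{lem:replay}
W.h.p., every $t\in I$ satisfies $V_t^*-v\le\Gamma\max\{\eps_n,2H\Delta_e\}+\Lambda\rho_n$, and
\[
\sum_{t\in I}(V_t^*-v)\lesssim\iota^4\Big(ZL\sqrt n+(Z^5\Delta_e/K)^{1/3}n^{2/3}+Z\sqrt{\Delta_en}\Big).
\]
\end{lemma}

This already has the optimal order in $\Delta_e$ and $n$. The random block rates produce the factor $K^{-1/3}$, which cancels the power of $Z$ in the middle term under the sharp tuning. The first term then exceeds the middle one only if $\Delta_e<Z^{18}/\sqrt n$. In that range long probes suffice.

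\begin{lemma}[Hidden regret from probes]\label{lem:probe}
Under the sharp tuning, w.h.p., if $\Delta_e\le Z^{18}/\sqrt n$ then
\[
\sum_{t\in I}(V_t^*-v)\lesssim\iota^7\big(\sqrt{SAn}+(SA\Delta_e)^{1/3}n^{2/3}\big).
\]
\end{lemma}

Summing over phases and epochs gives the main result.

\begin{theorem}[Dynamic regret and number of updates]\label{thm:main}
For every sequence of MDPs, Algorithm 1, which does not use $\Delta$, satisfies the following with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Under the sharp tuning, with $\Xi=Z^{40}(1+\Delta^{2/3}T^{1/3})$,
\[
\Reg(T)\lesssim\iota^7\big(\sqrt{SAT}+(SA\Delta)^{1/3}T^{2/3}\big)+\Xi,\qquad\Upd(T)\lesssim\Xi.
\]
\item[(b)] Under the lean tuning,
\[
\Reg(T)\lesssim\iota^4Z^2\big(\sqrt T+\Delta^{1/3}T^{2/3}\big),\qquad
\Upd(T)\lesssim\iota^3\big(SA+(SA\Delta)^{2/3}T^{1/3}\big).
\]
\end{enumerate}
\end{theorem}

In (a), $\Xi$ is of lower order in the regret once $T/\max\{1,\Delta\}\ge Z^{120}$. Taking $\delta=1/T$ gives all four bounds in expectation.

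\subsection{Theoretical insight}\label{sec:insight}
Let $\mathcal C(\Delta)$ be the class of instances with variation at most $\Delta$. Both lower bounds hold even if the agent knows $\Delta$. The first adapts the standard construction of \cite{besbes,mao,chenluo} to our normalization.

\begin{proposition}[Cost of learning]\label{prop:lb1}
Let $S\ge3$, $A\ge2$, $H_\gamma\ge2$ and $T\ge SA\max\{1,\Delta\}$. Every agent has
$\E\Reg(T)\gtrsim\sqrt{SAT}+(SA\Delta)^{1/3}T^{2/3}$ on some instance in $\mathcal C(\Delta)$.
\end{proposition}

\begin{proposition}[Cost of holding]\label{prop:lb2}
Let $A\ge2$, and let $1\le M\le T/4$ be an integer. There is an instance in $\mathcal C(\Delta)$ on which every agent with $\E\Upd(T)\le M$ has
$\E\Reg(T)\ge\frac T8\min\{1,\frac{\Delta}{4M}\}$.
\end{proposition}

The second instance does not depend on the agent, so even a perfect forecast does not help there. We can now identify the optimal ratio.

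\begin{theorem}[Optimal update-to-hold ratio]\label{thm:ratio}
Fix $S\ge3$, $A\ge2$, $H$ and $\gamma$ with $H_\gamma\ge2$. Let $\Delta=T^\alpha$ with $-1/2<\alpha<1$ and $T\to\infty$. Up to powers of $\log T$, the minimax expected regret over $\mathcal C(\Delta)$ is $\Delta^{1/3}T^{2/3}$. Among agents that attain it, the smallest worst-case expected fraction of time spent updating is
\[
\widetilde\Theta\big((\Delta/T)^{2/3}\big).
\]
Algorithm 1 attains both orders for all $\alpha$ simultaneously.
\end{theorem}

Pausing cannot lower the minimax regret, since an unrestricted agent may imitate one that pauses. Theorem~\ref{thm:ratio} says that holds of average length $(T/\Delta)^{2/3}$ preserve the optimal rate, that polynomially longer holds do not, and that the agent can find this length from data.

\section{Conclusion}
We determined how often a policy must be updated to attain minimax dynamic regret, and showed that this frequency is achievable without knowing the variation budget. Several limitations remain. The factor $Z^{40}$ is far too large for practical use, so Theorem~\ref{thm:main}(a) improves earlier regret bounds only for very large $T$. The optimal dependence of the number of updates on $S$, $A$ and $H$ is open. Unlike MASTER, our algorithm has no separate optimality guarantee in terms of the number of abrupt changes. We have not run experiments.

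\begin{thebibliography}{99}\small
\bibitem{abe} N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
\bibitem{auer} P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
\bibitem{azar} M. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
\bibitem{bai} Y. Bai, T. Xie, N. Jiang and Y.-X. Wang. Provably efficient Q-learning with low switching cost. NeurIPS, 2019.
\bibitem{besbes} O. Besbes, Y. Gur and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. NeurIPS, 2014.
\bibitem{chenluo} L. Chen and H. Luo. Near-optimal goal-oriented reinforcement learning in non-stationary environments. NeurIPS, 2022. arXiv:2205.13044.
\bibitem{chen19} Y. Chen, C.-W. Lee, H. Luo and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal, and parameter-free. COLT, 2019.
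\bibitem{freedman} D. Freedman. On tail probabilities for martingales. Annals of Probability 3, 1975.
\bibitem{darling} A. Gerogiannis, Y.-H. Huang and V. Veeravalli. DARLING: Detection augmented reinforcement learning with non-stationary guarantees. arXiv:2604.16684, 2026.
\bibitem{ingster} Yu. Ingster and I. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{jaksch} T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR 11, 2010.
\bibitem{karnin} Z. Karnin and O. Anava. Multi-armed bandits: competing with optimal sequences. NeurIPS, 2016.
\bibitem{kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. Journal of the ACM 45, 1998.
\bibitem{lee} H. Lee, M. Jin, J. Lavaei and S. Sojoudi. Pausing policy learning in non-stationary reinforcement learning. ICML, 2024. arXiv:2405.16053.
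\bibitem{mao} W. Mao, K. Zhang, R. Zhu, D. Simchi-Levi and T. Ba\c{s}ar. Near-optimal model-free reinforcement learning in non-stationary episodic MDPs. ICML, 2021.
\bibitem{musavi} N. Musavi, G. Puthumanaillam, R. Hernandez, W. Schafer and M. Ornik. When should a robot replan? Regret-guided update scheduling in time-varying MDPs. arXiv:2606.16972, 2026.
\bibitem{qiao} D. Qiao, M. Yin, M. Min and Y.-X. Wang. Sample-efficient reinforcement learning with $\log\log(T)$ switching cost. ICML, 2022.
\bibitem{wang} Y. Wang. On adaptivity in non-stationary stochastic optimization with bandit feedback. arXiv:2210.05584, 2022.
\bibitem{wei} C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT, 2021. arXiv:2102.05406.
\bibitem{mvp} Z. Zhang, X. Ji and S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.
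\end{thebibliography}

\appendix
\section{Proofs}
We use the concentration and perturbation bounds of Appendix~\ref{app:supp} throughout.

\begin{proof}[Proof of Proposition~\ref{prop:base}]
The count of a pair at least doubles between two planning steps that it triggers. This gives the first claim.

\emph{Concentration.} Fix an episode $t$ and put $\theta=\Delta([t_0,t])$. We may assume $c\theta\le1$, for the absolute constant $c$ chosen below, since otherwise \eqref{eq:episode} is trivial. All value functions refer to $\cM_t$, and their subscripts denote steps. Fix $x$ with $N=N(x)\ge1$, and write $P=P_t(\cdot|x)$, $R=R_t(x)$ and $\zeta=\theta w_h+HS\iota/N$.

Each sample of $x$ came from a kernel within $\theta_p=\theta/H_\gamma$ of $P$ in $\ell_1$. The same holds for the average $\bar P$ of these kernels. Also $\theta_pW_{h+1}\le\theta w_h$. Under each of these kernels, $V^*_{h+1}$ has variance at most $\sigma_P^2(V^*_{h+1})+\theta_pW_{h+1}^2$. Lemma~\ref{lem:conc}, with a union bound over $t,x,h,N$, gives
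\begin{equation}\label{eq:b1}
|\widehat R-R|\le\sqrt{\iota/N}+\theta,\qquad
|(\widehat P-P)V^*_{h+1}|\lesssim\sigma_P(V^*_{h+1})\sqrt{\iota/N}+\zeta.
\end{equation}
With $\eta=1/(2H)$, it also gives $|\widehat P(s')-\bar P(s')|\le\bar P(s')/(2H)+2H\iota/N$ for every $s'$. Hence, for all $g\ge0$ simultaneously,
\begin{equation}\label{eq:b2}
|(\widehat P-P)g|\le\frac{Pg}{2H}+\|g\|_\infty\Big(2\theta_p+\frac{2HS\iota}N\Big).
\end{equation}
Let $f$ take values in $[0,W_{h+1}]$. Applying \eqref{eq:b2} to $(f-Pf)^2$ and to $(f-\widehat Pf)^2$ yields
\begin{equation}\label{eq:b3}
\sigma_{\widehat P}(f)\sqrt{\iota/N}\lesssim\sigma_P(f)\sqrt{\iota/N}+\zeta,\qquad
\sigma_P(f)\sqrt{\iota/N}\lesssim\sigma_{\widehat P}(f)\sqrt{\iota/N}+\zeta.
\end{equation}

\emph{Optimism.} We show by backward induction that $V_h^+:=\bar V_h+c\theta W_h\ge V_h^*$. If $\bar Q_h(x)=W_h$, then $\bar Q_h(x)\ge Q_h^*(x)$. Otherwise, with $g=V^+_{h+1}-V^*_{h+1}\in[0,2W_{h+1}]$,
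\[
\bar Q_h(x)+c\theta W_h-Q_h^*(x)=w_h(\widehat R-R)+c\theta w_h+b_h(x)+\widehat Pg+(\widehat P-P)V^*_{h+1}.
\]
We have $\sigma_{\widehat P}(V^*_{h+1})\le\sigma_{\widehat P}(\bar V_{h+1})+(2\widehat Pg)^{1/2}$. By \eqref{eq:b1}, \eqref{eq:b3} and the AM--GM inequality,
\[
|(\widehat P-P)V^*_{h+1}|\le\widehat Pg+C\big(\sigma_{\widehat P}(\bar V_{h+1})\sqrt{\iota/N}+\zeta\big),
\]
where $C$ does not depend on $c$ or $c_b$. Taking these two constants large completes the induction.

\emph{Regret of one episode.} Let $\pi$ be the greedy policy and $F_h=V_h^+-V_h^\pi\in[0,2]$. For $x=(s,\pi_h(s))$ with $N\ge H$,
\[
F_h(s)\le w_h(\widehat R-R)+c\theta w_h+b_h(x)+(\widehat P-P)V^*_{h+1}+(\widehat P-P)g+PF_{h+1}.
\]
Here $0\le g\le F_{h+1}$. Both $\sigma_P(V^*_{h+1})$ and $\sigma_P(\bar V_{h+1})$ are at most $\sigma_P(V^\pi_{h+1})+(2PF_{h+1})^{1/2}$. Apply \eqref{eq:b1}--\eqref{eq:b3} and $C\sqrt{PF_{h+1}\iota/N}\le PF_{h+1}/(2H)+C^2H\iota/N$ to obtain
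\[
F_h(s)\le\Big(1+\frac1H\Big)PF_{h+1}+C\Big[\big(\sigma_P(V^\pi_{h+1})+w_h\big)\sqrt{\frac{\iota}{N+H}}+\frac{H^2S\iota}{N+H}+\theta w_h\Big].
\]
This also holds for $0\le N<H$, because $F_h\le2$. Unroll it along $\pi$ in $\cM_t$. The law of total variance gives $\E\sum_h\sigma^2_{P_t(\cdot|x_h)}(V^\pi_{h+1})\le1$, and $\sum_hw_h^2\le1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:episode}
V_t^*-V_t^\pi\lesssim\sqrt{\iota\nu_t}+H^2S\iota\,\nu_t+\theta,\qquad
\nu_t:=\E_{\cM_t,\pi}\sum_h\frac1{N(x_h)+H}.
\end{equation}

\emph{Summation.} At the $i$-th visit to $x$ we have $i\le2N(x)+H$. The realized sums $\sum_h1/(N(x_h)+H)$ therefore total $O(SA\iota)$ over $J$, and each lies in $[0,1]$. Lemma~\ref{lem:conc}(c) gives $\sum_{t\in J}\nu_t\lesssim SA\iota$. Summing \eqref{eq:episode} and applying Cauchy--Schwarz proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:survey}]
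Each change of $c(x)$ at least halves it and leaves it at least $4\eps$. So each pair changes at most $\log_2(1/\eps)\le\iota-1$ times. There are at most $\iota$ queries between resets of $\tau$, and hence at most $SA\iota^2$ in total.

Let $\cM$ have rewards $R$ and kernel $P$. For a queried policy, put $d(x)=\E\phi_x$. Then $\E\phi_{x,r}=d(x)R(x)$ and $\E\phi_{x,s'}=d(x)P(s'|x)$. A valid answer $z$ with tolerance $\tau$ thus satisfies
\[
|z_{x,r}-z_xR(x)|+\sum_{s'}|z_{x,s'}-z_xP(s'|x)|\le(S+3)\tau\le4S\tau.
\]
Consequently $|\widehat R(x)-R(x)|+\|\widehat P_x-P(\cdot|x)\|_1\le c(x)$ for all $x$ when $U_q$ is computed. Backward induction gives
\[
V^*_{\cM}\le U_q\le V_{\cM}^{\pi^q}+2\,\E_{\cM,\pi^q}\sum_hc(x_h)=V_{\cM}^{\pi^q}+2H\sum_xd(x)c(x),
\]
where $d$ now refers to $\pi^q$. If $\tau_q=1$, the claimed upper bound follows from $U_q\le1$. Otherwise query $q-1$ used the same policy with tolerance $2\tau_q$ and changed no radius. Hence $z^{q-1}_xc(x)<16S\tau_q$ and $d(x)\le z_x^{q-1}+2\tau_q$. Since $c(x)\le3$, we get $d(x)c(x)\le22S\tau_q$. Sum over $x$.
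\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
\emph{Concentration.} Fix $k$ and $\ell$. Let $\alpha_i=\E Y_i^{\rm o}$, $\beta_i=\E Y_i^{\rm e}$ and $\mathcal E=\sum_{i\le k}(\alpha_i^2+\beta_i^2)$. Put $o_i=Y_i^{\rm o}-\alpha_i$ and $e_i=Y_i^{\rm e}-\beta_i$. Since $\operatorname{Var}Y_t\le p$, for fixed coefficients $\lambda_i$ we have w.h.p.
\begin{equation}\label{eq:lin}
\Big|\sum_i\lambda_ie_i\Big|\lesssim\Big(p\ell\iota\sum_i\lambda_i^2\Big)^{1/2}+\iota\max_i|\lambda_i|,
\end{equation}
and likewise for $o_i$. By AM--GM, $|\sum_i(\alpha_ie_i+\beta_io_i)|\le\mathcal E/8+C\iota^2(p\ell+1)$.

Inequality \eqref{eq:lin} also gives $\max_i|o_i|\lesssim\iota(\sqrt{p\ell}+1)$. We claim that $\sum_io_i^2\lesssim\iota^2(kp\ell+1)$. This is immediate if $p\ell\ge1$. If $p\ell<1$, use $\max_i|o_i|\lesssim\iota$ and $\sum_i|o_i|\le kp\ell+\sum_{t\le2k\ell}\xi_t\lesssim kp\ell+\iota$.

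The $o_i$ are independent of the $e_i$. Applying \eqref{eq:lin} conditionally with $\lambda_i=o_i$ gives $|\sum_io_ie_i|\lesssim\iota^2(p\ell\sqrt k+1)$. So, for large $c_2$, w.h.p.\ all $k,\ell$ satisfy
\begin{equation}\label{eq:quad}
\Big|\sum_{i\le k}Y_i^{\rm o}Y_i^{\rm e}-\sum_{i\le k}\alpha_i\beta_i\Big|\le\frac{\mathcal E}8+c_2\iota^2(p\ell\sqrt k+1).
\end{equation}

\emph{Part (i).} If $2k\ell\le m$, then $\mathcal E\le2k(p\ell)^2\eps\tau$. Since $\sum_i\alpha_i\beta_i\le\mathcal E/2$, \eqref{eq:quad} rules out \eqref{eq:test}.

\emph{Part (ii).} Call $t\le m$ \emph{bad} if $|g_t|>\tau$, and let $N$ be the number of bad times. Since $y\ge1$, we may assume $m\ge2$ and $N\ge1$. Take $1\le\ell\le m/2$ and $k=\lfloor m/(2\ell)\rfloor$. Let $B_i$ be the variation of $g$ inside window $i$. Pairing adjacent times gives $|\alpha_i-\beta_i|\le p\min\{\ell,B_i\}$. Therefore
\[
\sum_i\alpha_i\beta_i=\frac{\mathcal E}2-\frac12\sum_i(\alpha_i-\beta_i)^2\ge\frac{\mathcal E-p^2\ell B}2.
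\]
As no alarm sounded, \eqref{eq:quad} implies
\begin{equation}\label{eq:energy}
\mathcal E\lesssim p^2\ell(m\eps\tau+B)+\iota^2(p\sqrt{\ell m}+1).
\end{equation}

A window containing a bad time has $B_i>\tau/2$ or $|\alpha_i|\ge p\ell\tau/2$. The number of such windows is thus at most $\chi:=2B/\tau+4\mathcal E/(p\ell\tau)^2$. Since a bad time exists, $B>\tau/2$ or $|\alpha_1|\ge p\ell\tau/2$, so $\chi\ge1$. Fewer than $2\ell$ times follow window $k$, so $N\le4\ell\chi$. By \eqref{eq:energy},
\[
\tau N\lesssim\ell B+m\eps+B/\tau+\iota^2\big(y\sqrt{m/\ell}+y^2\tau/\ell\big).
\]
Also $\tau N\le\tau m$, so any term may be replaced by its geometric mean with $\tau m$. Doing this for the third and the last term gives
\[
\tau N\lesssim\ell B+m\eps+\sqrt{Bm}+\iota^2y\sqrt{m/\ell}.
\]
Choose $\ell=\min\{\lfloor m/2\rfloor,\lceil(y^2m/B^2)^{1/3}\rceil\}$, with $\ell=\lfloor m/2\rfloor$ if $B=0$. Then $\ell B\le B+(By^2m)^{1/3}$ and $y\sqrt{m/\ell}\lesssim y+(By^2m)^{1/3}$. Finally, $B\le\sqrt{Bm}$ because $B\le m$.
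\end{proof}

\paragraph{Conventions for Lemmas~\ref{lem:null}--\ref{lem:probe}.}
We may assume $T\ge n_0$, since otherwise no phase ends. Then every phase has $n\le2T$. We condition on the history at the start of a phase and imagine the phase run to its full length regardless of alarms, with $\cM_t=\cM_T$ for $t>T$. The actual run is a prefix of this one. There are at most $T$ phases, so a union bound covers all of them.

Two facts about a survey hold w.h.p.\ for any amount of drift. First, it needs at most $3\bar q\iota/\eps_{2n}^2=6\bar q\iota n/L^2\le n/16$ episodes, and its label is drawn at least $n/8-2\iota\ge n/16$ times. So it stops in time. Second, let $\eps$ be its precision. By Lemmas~\ref{lem:conc}(a) and~\ref{lem:lip},
\begin{equation}\label{eq:answer}
\|z^q-\E_{\cM_t,\pi^q}\phi\|_\infty\le\tfrac12\sqrt{\eps\tau_q}+H\Delta(I')
\end{equation}
for every interval $I'$ containing $t$ and the episodes of query $q$. Recall that $\eps\le\tau_q$ for every query.

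\begin{proof}[Proof of Lemma~\ref{lem:null}]
Surveys stop in time, so only (T1)--(T4) can cause an alarm. Call a time $t$ in a phase of length $n$ \emph{quiet} if $\Delta([t_0,t])\le\rho_n$. All earlier times of the epoch are then quiet too. We show that no test fires at a quiet time $t$.

We have $H\rho_n\le\eps_{2n}/2$. By \eqref{eq:answer}, each answer obtained so far by the current or the previous survey is within $\sqrt{\eps\tau_q}\le\tau_q$ of its mean under $\cM_u$, for every $u\in[t_0,t]$. Proposition~\ref{prop:quad}(i) therefore rules out (T4). Proposition~\ref{prop:survey} gives, for both surveys,
\begin{equation}\label{eq:gap}
V_u^*-V_u^{\pi^q}\le\Gamma\tau_q,\qquad U_q\le V_u^*+\Gamma\tau_q.
\end{equation}

Next we bound the regret of each component in the phase up to time $t$. All phase and slot lengths are at least $Z^2\ge(H^2S^2A)^2$, which absorbs the lower-order term of Proposition~\ref{prop:base}.
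\begin{itemize}
\item The main learner has regret $O(\iota^2\sqrt{SAn})$.
\item By Lemma~\ref{lem:conc}(c), there are $O(\iota\sqrt{n/\ell})$ probes of length $\ell$. Each has regret $O(\iota^2\sqrt{SA\ell})$. The total over all lengths is $O(\iota^4\sqrt{SAn})$.
\item By \eqref{eq:gap}, the survey has regret at most $3\bar q\Gamma\iota/\eps_{2n}\lesssim\iota\sqrt n$.
\item The variables $1/(K\omega_i)$ lie in $[0,1]$ and have mean $(1+\ln K)/K$. Hence their sum is $O(\iota)$. Given the $\omega_i$, the sum of $\tau_q$ over all replay episodes has mean at most $\frac nK\sum_i\bar q/(\omega_iZ\sqrt n)\lesssim\bar q\iota\sqrt n/Z$. By Lemma~\ref{lem:conc}(c) and \eqref{eq:gap}, the replays have regret $O(\iota\sqrt n+\Gamma\iota)=O(\iota\sqrt n)$.
\end{itemize}
Adding the fluctuation of the returns, we obtain $|\sum_u(V_u^*-X_u)|\lesssim\iota^4n\rho_n$, where the sum is over the phase up to $t$. The same argument applies to the whole previous phase. With Lemma~\ref{lem:lip}, this gives
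\[
|v-V_u^*|\lesssim\iota^4\rho_n\qquad\text{for all }u\in[t_0,t].
\]
None of these constants depends on $c_1$. For large $c_1$, the last two bounds rule out (T1), and the last bound with \eqref{eq:gap} rules out (T3). Over the episodes of a probe of length $\ell$, we have $\sum_u(X_u-V_u^*)\lesssim\sqrt{\ell\iota}$ and $\sum_u(V_u^*-v)\lesssim\iota^4\ell\rho_n\le\iota^4\ell\rho_\ell$. This rules out (T2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:replay}]
Write $\eps=\eps_n$. For $t\in I$, let $q(t)$ be the first query of the previous survey whose answer is invalid for $\cM_t$, or the terminal index if there is none. By Proposition~\ref{prop:survey} and (T3),
\[
V_t^*-v\le U_{q(t)}-v\le\Gamma\tau_{q(t)}+\Lambda\rho_n.
\]
If $q(t)$ is terminal, then $\tau_{q(t)}<\eps$. Otherwise \eqref{eq:answer} gives $\tau_{q(t)}<\tau_{q(t)}/2+H\Delta_e$. This proves the pointwise bound. It also gives
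\begin{equation}\label{eq:count}
\sum_{t\in I}(V_t^*-v)\le n(\Gamma\eps+\Lambda\rho_n)+\Gamma\sum_{q,j}\tau_qN_{q,j},
\end{equation}
where $N_{q,j}$ counts the $t\in I$ at which $g_t:=\E_{\cM_t,\pi^q}\phi_j-z_j^q$ has $|g_t|>\tau_q$.

Fix $q$ and $j$, and put $b=n/K$ and $y_0=Z\sqrt n$. Given the $\omega_i$, Proposition~\ref{prop:quad} applies in block $i$ with $y=y_0\omega_i$. Let $N_i$ be the number of times in block $i$ with $|g_t|>\tau_q$, and let $B_i$ be the variation of $g$ in that block. With $C$ the constant of Proposition~\ref{prop:quad}(ii), let $x_i$ be the least $x\ge0$ such that
\begin{equation}\label{eq:critical}
\tau_qN_i\le C\iota^2\Big(y_0x+(B_iy_0^2x^2b)^{1/3}+b\eps+\sqrt{B_ib}\Big).
\end{equation}
The $x_i$ are determined before the $\omega_i$ are drawn. Every block contained in $I$ passed the test, so it has $x_i\le\omega_i$.

Let $k$ be the first index with $x_1+\dots+x_k>\iota+1$, if there is one. The terms with $x_i\le1/K$ sum to at most $1$. For the others, $\Pr(\omega_i\ge x_i)\le e^{-x_i}$. So the probability that $x_i\le\omega_i$ for all $i\le k$ is at most $e^{-\iota}$. Hence w.h.p.\ the blocks contained in $I$ satisfy $\sum_ix_i\le\iota+1$.

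These blocks also satisfy $\sum_iB_i\le H\Delta_e$, by Lemma~\ref{lem:lip}. Sum \eqref{eq:critical} at $x=x_i$ over them and use H\"older's inequality. For the one block that may lie partly in $I$, use Proposition~\ref{prop:quad}(ii) with $y\le y_0$. The result is
\[
\tau_qN_{q,j}\lesssim\iota^3\Big(Z\sqrt n+(H\Delta_eZ^2/K)^{1/3}n^{2/3}+L\sqrt n+\sqrt{H\Delta_en}\Big).
\]
Insert this in \eqref{eq:count} and use $H\Gamma\bar qD\le Z\le L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Let $\Lambda'=C'\iota^5$ for a large absolute constant $C'$. Call a slot of length $\ell$ \emph{exposed} if its variation is at most $\rho_\ell$ and it contains a time with $V_t^*-v>\Lambda'\rho_\ell$. This property is determined at the start of the phase.

W.h.p.\ every probe of length $\ell$ receives at least $\ell/(8\iota)-2\iota\ge\ell/(16\iota)$ episodes. If its slot is exposed, Proposition~\ref{prop:base} and Lemmas~\ref{lem:conc} and~\ref{lem:lip} show that these episodes satisfy
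\[
\sum_t(X_t-v)\ge\frac{\ell}{16\iota}(\Lambda'-1)\rho_\ell-C\iota^2\ell\rho_\ell>\Lambda\ell\rho_\ell.
\]
Thus (T2) fires by the end of the slot. The first $\lceil\iota\sqrt{n/\ell}\rceil$ exposed slots of length $\ell$ all lack a probe with probability at most $e^{-\iota}$. So w.h.p.\ $I$ contains at most $\iota\sqrt{n/\ell}$ exposed slots of length $\ell$.

Let $\ell_0=n/Z^{38}$, so that $\rho_{\ell_0}\ge Z^{19}/\sqrt n$. If $\Delta_e\le Z^{18}/\sqrt n$, the pointwise bound of Lemma~\ref{lem:replay} gives
\[
V_t^*-v\le2Z^{19}/\sqrt n+\Lambda\rho_n\le\Lambda'\rho_{\ell_0}\qquad(t\in I).
\]
Times with $V_t^*-v\le\Lambda'\rho_n$ contribute at most $\Lambda'\sqrt{SAn}$. Every other $t\in I$ has a slot length $\ell>\ell_0$ with $\Lambda'\rho_\ell<V_t^*-v\le\sqrt2\Lambda'\rho_\ell$. The slot of length $\ell$ containing $t$ is then of one of three kinds: it straddles the end of $I$, it lies in $I$ and is exposed, or it lies in $I$ and has variation above $\rho_\ell$. The times assigned to $\ell$ therefore contribute at most
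\[
\sqrt2\Lambda'\ell\rho_\ell\Big(1+\iota\sqrt{n/\ell}+\min\{\Delta_e/\rho_\ell,\ n/\ell\}\Big)
\lesssim\iota^6\Big(\sqrt{SAn}+\min\{\ell\Delta_e,n\rho_\ell\}\Big).
\]
The minimum is at most $(\ell\Delta_e)^{1/3}(n\rho_\ell)^{2/3}=(SA\Delta_e)^{1/3}n^{2/3}$. Sum over the at most $\iota$ lengths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $c_0$, all the high-probability events hold together with probability at least $1-\delta$. Let the epochs $e=1,\dots,E$ have lengths $T_e$ and variations $\Delta_e$. Then $\sum_eT_e=T$ and $\sum_e\Delta_e\le\Delta$. A non-initial phase of epoch $e$ has $n\le2T_e$, because the preceding phase was completed.

By Lemma~\ref{lem:null}, each $e<E$ has $\Delta_e^2>SA/(2T_e)$. Hence $1\le(2\Delta_e^2T_e/(SA))^{1/3}$ and $\sqrt{SAT_e}\lesssim(SA\Delta_e)^{1/3}T_e^{2/3}$ for these epochs. H\"older's inequality gives
\begin{equation}\label{eq:epochs}
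E\lesssim1+\Delta^{2/3}\Big(\frac T{SA}\Big)^{1/3},\qquad
\sum_e\sqrt{SAT_e}\lesssim\sqrt{SAT}+(SA\Delta)^{1/3}T^{2/3}.
\end{equation}

\emph{Updates.} The mixture can change only at a boundary of a phase, block or slot, when a lazy learner plans, or when a survey completes a query. Under the lean tuning this happens $O(SA\iota^2)$ times per phase. Under the sharp tuning a phase has at most $2Z^{38}$ slots, so it happens $O(Z^{38}SA\iota)$ times per phase. (If $T<n_0$ under the sharp tuning, simply use $\Upd(T)\le T\le\Xi$.) An epoch has at most $\iota$ phases, and \eqref{eq:epochs} gives both update bounds.

\emph{Regret.} By Lemma~\ref{lem:conc}(a), $\Reg(T)\le\sum_t(V_t^*-X_t)+\sqrt{T\iota}$. The initial phase and the alarm episode cost at most $n_0+1$ per epoch. Every other phase has visible regret at most $\Lambda\sqrt{SAn}$.

Under the sharp tuning, use Lemma~\ref{lem:probe} if $\Delta_e\le Z^{18}/\sqrt n$. Otherwise $ZL\sqrt n=Z^6\sqrt n\le\Delta_e^{1/3}n^{2/3}$, and we use Lemma~\ref{lem:replay} together with
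\[
Z\sqrt{\Delta_en}\le\Delta_e^{1/3}n^{2/3}+Z^2\Delta_e^{2/3}n^{1/3}.
\]
The phase lengths grow geometrically, so epoch $e$ costs
\[
\lesssim n_0+\iota^7\big(\sqrt{SAT_e}+(SA\Delta_e)^{1/3}T_e^{2/3}\big)+\iota^4Z^2\Delta_e^{2/3}T_e^{1/3}.
\]
Summing with H\"older's inequality and \eqref{eq:epochs} proves (a), since $\iota^4\le Z^2$.

Under the lean tuning, Lemma~\ref{lem:replay} shows that epoch $e$ costs
\[
\lesssim\iota^4Z^2\big(\sqrt{T_e}+\Delta_e^{1/3}T_e^{2/3}+\sqrt{\Delta_eT_e}\big).
\]
The sum is $O(\iota^4Z^2(\sqrt T+\Delta^{1/3}T^{2/3}+\sqrt{\Delta T}))$. If $\Delta\le T$, the last term is dominated by the second. If $\Delta>T$, the regret bound in (b) is trivial.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lb1}]
Take two absorbing states, one \emph{good} and one \emph{bad}, and let $\mu$ be uniform on the other $S'=S-2$ states. The reward is $1$ in the good state and $0$ elsewhere. Put
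\[
\lambda=2/H_\gamma,\qquad
\ell=\min\big\{T,\lceil(S'A)^{1/3}(T/\Delta)^{2/3}\rceil\big\},\qquad
g=\tfrac16\sqrt{S'A/\ell}\le\tfrac16,
\]
with $\ell=T$ if $\Delta=0$. Cut time into segments of length $\ell$, the last possibly shorter. In each segment, draw an independent uniform action $a_s$ for every start state $s$. Under $(s,a)$, the process stays at $s$ with probability $1-\lambda$, moves to the good state with probability $\lambda(\frac12+g\mathbf 1\{a=a_s\})$, and otherwise moves to the bad state. Each segment boundary contributes at most $2\lambda gH_\gamma=4g$ to the variation. If $\ell<T$, the total is at most $4gT/\ell\le\Delta$. If $\ell=T$, it is zero.

Let $\kappa=\sum_{h\ge0}\lambda(1-\lambda)^hW_{h+1}$, where $W_h=0$ for $h\ge H$. Since $W_{h+1}\ge1-(h+1)/H_\gamma$, we have $\kappa\ge1/2$. Define
\[
\psi_t(s,a)=\kappa^{-1}\,\E_{\pi_t}\Big[\sum_h\lambda W_{h+1}\mathbf 1\{x_h=(s,a)\}\ \Big|\ s_0=s\Big].
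\]
This is a probability vector in $a$. It depends only on $\pi_t$, because the exit time from $s$ does not depend on the actions. The regret of episode $t$ equals $\frac{g\kappa}{S'}\sum_s(1-\psi_t(s,a_s))$.

Fix a segment and a state $s$. Condition on the earlier history and on $a_{s'}$ for $s'\ne s$. Let $\mathbb P_a$ be the law of the segment when $a_s=a$, and $\mathbb P_0$ its law when no action is favored at $s$. Each visit to $(s,a)$ contributes $\lambda\,\mathrm{kl}(\frac12,\frac12+g)\le4\lambda g^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$. The expected number of visits to $s$ is at most $\ell/(S'\lambda)$. Hence $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4g^2\ell/S'$. The inequalities of Pinsker and Jensen give
\[
\frac1A\sum_a\E_a\psi_t(s,a)\le\frac1A+\sqrt{\frac{2g^2\ell}{S'A}}\le\frac34.
\]
The expected regret, averaged over the instances, is at least $Tg/8\gtrsim\max\{\sqrt{SAT},(SA\Delta)^{1/3}T^{2/3}\}$.
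\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lb2}]
Make every state absorbing. Put $\ell=\lfloor T/(4M)\rfloor\ge T/(8M)$ and $g=\min\{1,\Delta/(4M)\}$. Form $4M$ segments of length $\ell$ and freeze the MDP afterwards. Action $1$ pays $g$ in odd segments, action $2$ pays $g$ in even segments, and all other rewards are $0$. The variation is at most $4Mg\le\Delta$.

The optimal value is always $g$, whereas the values of one policy in an odd and an even segment sum to at most $g$. Group the segments into $2M$ consecutive pairs. A pair with no update inside it costs at least $g\ell$. There are at least $2M-\Upd(T)$ such pairs, so $\E\Reg(T)\ge Mg\ell\ge gT/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Theorem~\ref{thm:main} with $\delta=1/T$ gives both upper bounds, and Proposition~\ref{prop:lb1} gives the lower bound on the regret. Suppose that an agent has expected regret $\widetilde O(\Delta^{1/3}T^{2/3})=o(T)$ on $\mathcal C(\Delta)$. Let $M$ be the least positive integer that bounds its expected number of updates on this class. By Proposition~\ref{prop:lb2}, for large $T$, either $M>T/4$ or $\Delta T/(32M)=\widetilde O(\Delta^{1/3}T^{2/3})$. In both cases $M=\widetilde\Omega(\Delta^{2/3}T^{1/3})$. This tends to infinity, so rounding is immaterial. Divide by $T$.
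\end{proof}

\section{Supplementary lemmas}\label{app:supp}
\begin{lemma}[Standard concentration bounds]\label{lem:conc}
Let $U_1,\dots,U_m$ be adapted variables with conditional means $\mu_i$ and conditional variances $v_i$, and let $\Sigma=\sum_i(U_i-\mu_i)$. Each bound below fails with probability at most $2e^{-\iota}$.
\begin{enumerate}
\item[(a)] If $U_i\in[0,1]$, then $|\Sigma|\le\sqrt{m\iota/2}$.
\item[(b)] If $|U_i-\mu_i|\le1$ and $\eta\in(0,1]$ is fixed, then $|\Sigma|\le\eta\sum_iv_i+\iota/\eta$. In particular, if $\sum_iv_i\le\bar v$ for a constant $\bar v$, then $|\Sigma|\le2\sqrt{\bar v\iota}+2\iota$.
\item[(c)] If $U_i\in[0,1]$, then $\frac12\sum_i\mu_i-2\iota\le\sum_iU_i\le2\sum_i\mu_i+2\iota$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the Azuma--Hoeffding inequality, and (b) is the usual linear form of Freedman's inequality \cite{freedman}. Part (c) follows from (b) with $\eta=1/2$ and $v_i\le\mu_i$.
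\end{proof}
When samples arrive at stopping times, we apply the lemma to the sequence of samples, padded with zeros, and take a union bound over its length.

\begin{lemma}[Difference between two MDPs]\label{lem:lip}
For $t\le u$ and every policy $\pi$,
\[
|V_t^\pi-V_u^\pi|\le\Delta([t,u]),\qquad|V_t^*-V_u^*|\le\Delta([t,u]),\qquad
\|\E_{\cM_t,\pi}\phi-\E_{\cM_u,\pi}\phi\|_\infty\le H\Delta([t,u]).
\]
\end{lemma}
\begin{proof}
It suffices to treat deterministic $\pi$. Let $\theta_r=\|R_t-R_u\|_\infty$ and $\theta_p=\max_x\|P_t(\cdot|x)-P_u(\cdot|x)\|_1$, so that $\theta_r+H_\gamma\theta_p\le\Delta([t,u])$. Backward induction bounds the value difference by $\sum_h(w_h\theta_r+W_{h+1}\theta_p)\le\theta_r+H_\gamma\theta_p$. Maximizing over $\pi$ gives the second bound.

For the third, replacing $r_h$ by its mean at $x_h$ does not change $\E\phi$. Each coordinate is then a $[0,1]$-valued function of the path of states and actions, and the functions for the two MDPs differ by at most $\theta_r$. The two path laws are within $H\theta_p$ in total variation. Finally, $\theta_r+H\theta_p\le H\Delta([t,u])$.
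\end{proof}

\end{document}
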